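# GEOMETRIC MODULARITY CAN BE APPROXIMATED AT ALMOST EVERY RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric modularity is a recently proposed score for clustering vector data when the number of clusters is unknown. It depends on a resolution $\rho$, which in practice lies below 1. The paper that introduced it asked for algorithms that optimize it directly. We give such an algorithm, with no assumption on the data, the dimension or the number of clusters. For every dataset of $n$ points and every resolution outside a set of arbitrarily small fixed measure, it finds a $(3+\varepsilon)$-approximation in time $n^{O(\log\log n)}$. When the optimal clustering is stable in $\rho$, polynomial time suffices. Two lower bounds explain the form of this guarantee. First, some resolutions must be excluded: under the randomized Exponential Time Hypothesis, every fixed $\rho<1$ is hard to approximate within $n^{1-\varepsilon}$, while singletons already give a factor $n$. Second, a factor below 2 is NP-hard even if the algorithm may choose $\rho$ from an interval.

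## 1 INTRODUCTION

A clustering method that works without labels has to judge its own output, including how many clusters to report. The paper *Clustering Data with Geometric Modularity*, cited below as [GM], proposes a score for this purpose. It adapts the modularity of networks (Newman, 2006) to vectors, rewarding clusters whose points are closer together than their distances to the whole dataset would predict. In the experiments of [GM], this score closely follows the adjusted mutual information with the true labels.

In [GM] the score selects among outputs of DB-SCAN, and the chosen clustering is then improved by moving single points. The resolution $\rho$ is found by scanning $[0.5,1]$. The procedure is proved correct on regular, well-separated inputs, and direct optimization of the score is left open.

**Our Results**: We show that the difficulty of this problem is confined to a few resolutions. Whatever the dataset, all but a small fraction of the values in a fine scan of $\rho$ admit a $(3+\varepsilon)$-approximation in time $n^{O(\log\log n)}$ (Theorem 3.2). On the other hand, once $\rho<1$ is fixed, an adversary can choose data on which even a factor $n^{1-\varepsilon}$ is out of reach (Theorem 3.8). Perturbing a single real number, with the data left untouched, therefore takes the problem from nearly inapproximable to constant-factor approximable. The best possible constant lies between 2 and 3 (Theorem 3.9).

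The starting point is that the optimum, divided by $\rho$, is monotone in $\rho$ and varies by a factor of at most $n$. At most resolutions it therefore grows slowly on all scales at once. Slow growth limits how many points can lie in dense balls slightly larger than a cluster. After deleting such balls, we find the cluster centers by short random walks.

**Local Search**: To turn centers into a clustering, we enlarge the moves used in [GM]. A *carving move* takes any set of points out of their current clusters and makes it a new cluster. We show that, at every resolution, a clustering that no carving move improves is a 3-approximation. Given a list of centers, good carving moves can be found by linear programming.

**Additional related work**: For $\rho\ge1$ the pairwise weights of geometric modularity form a positive semidefinite matrix (Section 2). Semidefinite rounding then gives a constant factor (Nesterov, 1998), and $\rho=1$ is a case of kernel clustering (Khot & Naor, 2009). For $\rho<1$ the matrix has a negative eigenvalue, and we know of no earlier nontrivial guarantee for arbitrary data. Veldt et al. (2017) showed that one negative eigenvalue makes exact correlation clustering NP-hard. Graph modularity is NP-hard to approximate within any factor (Dinh et al., 2015), and Liu & Barahona (2018) write it as a vector partitioning problem with an indefinite form.

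The closest algorithmic work is on $\ell_2^2$ min-sum $k$-clustering. Karthik et al. (2024) find candidate means by sampling and pruning, in time exponential in $k$. Here $k$ is unknown and may be linear in $n$.

We use several known ideas. Approximating a mean by a small sample is due to Inaba et al. (1994); used alone, it would give time $n^{O(\log n)}$ in our main theorem. Our walks are randomized forms of the iterations of Frank & Wolfe (1956) and Gilbert (1966). Removing dense balls is familiar from data-dependent hashing (Andoni & Razenshteyn, 2015), and perturbing an instance from smoothed analysis (Spielman & Teng, 2004). The lower bounds start from theorems of Harrow & Montanaro (2013) and Feige et al. (2004). Barak et al. (2012) used the former theorem, in a related way, for the $2\to4$ norm.

## 2 GEOMETRIC MODULARITY

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$, not all equal. Put $d_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$, $D_i=\sum_jd_{ij}$ and $Z=\sum_iD_i$. The geometric modularity of a partition $\mathcal S$ of $[n]$ at resolution $\rho>0$ is
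$$G^\rho(\mathcal S)=\sum_{C\in\mathcal S}\sum_{i,j\in C}\Big(\rho\frac{D_iD_j}{Z}-d_{ij}\Big).$$
As in [GM], pairs are ordered and $i=j$ is included. We write $Q(\mathcal S)=G^\rho(\mathcal S)/Z$ and $\mathrm{OPT}(\rho)=\max_{\mathcal S}Q(\mathcal S)$. An *$\alpha$-approximation* is a partition with $Q(\mathcal S)\ge \mathrm{OPT}(\rho)/\alpha$.

The objective simplifies under stereographic projection. Translate the data to have mean zero, let $\sigma^2=\frac1n\sum_i\|\mathbf x_i\|^2$, and set
$$w_i=\frac{D_i}{Z}=\frac{\sigma^2+\|\mathbf x_i\|^2}{2n\sigma^2},\qquad \mathbf s_i=\frac{(2\sigma\mathbf x_i,\ \|\mathbf x_i\|^2-\sigma^2)}{\sigma^2+\|\mathbf x_i\|^2}.$$
The weights sum to 1 and are at least $1/(2n)$. The $\mathbf s_i$ are unit vectors, and expansion gives $\|\mathbf s_i-\mathbf s_j\|^2=2d_{ij}/(Zw_iw_j)$. A pair in one cluster thus contributes to $Q$ the amount
$$B_{ij}=w_iw_j\big(\rho-\tfrac12\|\mathbf s_i-\mathbf s_j\|^2\big)=w_iw_j\big(\langle\mathbf s_i,\mathbf s_j\rangle-(1-\rho)\big).$$

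**Basic Properties of Geometric Modularity**: For $z\in[0,1]^n$ and a center $\mathbf c$, define
$$w(z)=\sum_i z_iw_i,\qquad q(z)=\sum_{i,j}z_iz_jB_{ij},\qquad q(z;\mathbf c)=w(z)\sum_iz_iw_i\big(\rho-\|\mathbf s_i-\mathbf c\|^2\big).$$
We identify sets with indicator vectors, so $Q(\mathcal S)=\sum_{C\in\mathcal S}q(C)$. Expanding distances around $\mathbf c$ gives
$$q(z)=q(z;\mathbf c)+\Big\|\sum_iz_iw_i(\mathbf s_i-\mathbf c)\Big\|^2.\tag{1}$$
Let $\mu_C$ be the weighted mean of the $\mathbf s_i$ in $C$, and let $V(C)$ be the weighted mean of $\|\mathbf s_i-\mu_C\|^2$. Then
$$q(C)=w(C)^2(\rho-V(C)),\qquad q(C;\mathbf c)=q(C)-w(C)^2\|\mathbf c-\mu_C\|^2.\tag{2}$$
By (2), $\mathrm{OPT}(\rho)/\rho$ is continuous and nondecreasing. The partition into singletons has value $\rho\sum_i w_i^2\ge\rho/n$, so
$$\rho/n\le \mathrm{OPT}(\rho)\le\rho.\tag{3}$$
In particular, singletons are an $n$-approximation.

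Call $C$ *cohesive* if $\sum_{j\in C}B_{ij}\ge0$ for every $i\in C$. If this fails for $i$, then isolating $i$ increases $Q$. Optimal clusters are therefore cohesive. The sum equals $w_iw(C)\big(\rho-\frac12\|\mathbf s_i-\mu_C\|^2-\frac12V(C)\big)$, so a cohesive cluster satisfies
$$V(C)\le\rho\qquad\text{and}\qquad\|\mathbf s_i-\mu_C\|^2\le2\rho-V(C)\quad\text{for all }i\in C.\tag{4}$$

### 2.1 COMPUTATIONAL COMPLEXITY

Inputs are rational, and running times omit factors polynomial in the input length. All our centers are rational convex combinations of the $\mathbf s_i$. Every quantity we need can thus be computed exactly from the numbers $d_{ij}$. As a result, the algorithms apply to any dissimilarity that embeds in squared Euclidean distance, including Euclidean, $\ell_1$, cosine and kernel distances.

## 3 THEORETICAL INSIGHTS

This section states our results. The algorithms are given in Section 4 and the proofs in Appendices A and B. Throughout, $\varepsilon,\eta\in(0,1)$.

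**Tame resolutions**: The running time depends on how quickly the optimum grows when the resolution is raised.

**Definition 3.1** (Tame resolution). *Let $L\ge2$ be an integer. A resolution $\rho$ is $L$-tame for a dataset if $\mathrm{OPT}(\rho')\le3(\rho'/\rho)^L\,\mathrm{OPT}(\rho)$ for all $\rho'\ge\rho$.*

**Theorem 3.2.** *There is a randomized algorithm that, given $L$ and $\varepsilon$, runs in time $(L\log n/\varepsilon)^{O(L/\varepsilon^2)}$. At every $L$-tame resolution it returns a $(3+\varepsilon)$-approximation with probability at least $1-1/n$.*

*Consequently, for fixed $\varepsilon$ and $\eta$, every dataset has a set $E\subset(0,\infty)$ with $\int_E d\rho/\rho\le\eta$ such that, at every $\rho\notin E$, the algorithm finds a $(3+\varepsilon)$-approximation in time $n^{O(\log\log n)}$.*

The proof uses four lemmas. The first says that most resolutions are tame.

**Lemma 3.3.** *For every dataset and every $L\ge2$ there is a set $E$ with $\int_Ed\rho/\rho\le2\ln n/(L-1)$ such that, for $\rho\notin E$, every resolution in $[\rho,(1+1/L)\rho]$ is $L$-tame.*

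The interval in this lemma makes the theorem apply to finite scans. If $(0.5,1]$ is scanned on a uniform grid of spacing at most $1/(2L)$, where $L=1+\lceil2\ln n/\eta\rceil$, then at most a $2\eta$ fraction of the grid points fail to be $L$-tame.

**Structural properties of local optima**: The next lemma bounds the damage that a carving move does to existing clusters.

**Lemma 3.4.** *For a point $i$ of a cohesive cluster $C$, define the price*
$$p_i=2\sum_{j\in C}B_{ij}+w_iw(C)(\rho-V(C)).$$
*Then $p_i\ge0$, $p(C)=3q(C)$, and $q(C\setminus A)\ge q(C)-p(A)$ for every $A\subseteq C$. In particular, a partition that no carving move improves is a 3-approximation.*

For a list $\mathcal L$ of centers, let $\mathrm{OPT}_{\mathcal L}$ be the maximum of $\sum_Cq(C;\mathbf c_C)$ over families of disjoint sets $C$ and centers $\mathbf c_C\in\mathcal L$.

**Lemma 3.5.** *Algorithm 1 runs in time polynomial in $|\mathcal L|$ and $1/\varepsilon$. It returns a partition of value at least $\mathrm{OPT}_{\mathcal L}/((1+\varepsilon)(3+\varepsilon))$.*

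The main work is to find a good list.

**Lemma 3.6.** *Algorithm 2 runs in time $(L\log n/\varepsilon)^{O(L/\varepsilon^2)}$. If $\rho$ is $L$-tame, then with probability at least $1-1/n$ its output satisfies $\mathrm{OPT}_{\mathcal L}\ge(1-3\varepsilon)\mathrm{OPT}(\rho)$.*

**Stable resolutions**: In [GM] the resolution is chosen from a range on which the number of clusters found does not change. An idealized form of this rule gives polynomial time.

**Theorem 3.7.** *Let $0<\Delta\le1$. Suppose that some optimal partition at $\rho$ has nonnegative modularity at $\rho/(1+\Delta)$, as happens if it is optimal there too. Then a $(3+\varepsilon)$-approximation at $\rho$ can be found deterministically in time $n^{O(1/(\varepsilon\Delta))}$.*

**Lower bounds**: The randomized Exponential Time Hypothesis (ETH) says that no bounded-error algorithm decides 3-SAT with $\ell$ clauses in time $2^{o(\ell)}$.

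**Theorem 3.8.** *Fix a rational $\rho\in(0,1)$ and $\varepsilon$. Under the randomized ETH, no algorithm running in time $n^{O((\log n)^{0.9})}$ finds an $n^{1-\varepsilon}$-approximation at resolution $\rho$ on all datasets.*

**Theorem 3.9.** *Fix a rational $\rho\in(0,1)$ and $\varepsilon$. There is $\rho_-\in(0,\rho)$ for which the following task is NP-hard: given a dataset, output any $\rho'\in[\rho_-,\rho]$ together with a $(2-\varepsilon)$-approximation at $\rho'$.*

**Discussion**: Theorem 3.8 covers the running time $n^{O(\log\log n)}$, so the set $E$ in Theorem 3.2 cannot be dropped. By Theorem 3.9, the constant in Theorem 3.2 cannot go below 2 unless NP has randomized algorithms of that running time.

## 4 RESULTS AND DISCUSSION

### 4.1 METHODOLOGY

We run Algorithm 2 to obtain centers and pass them to Algorithm 1.

---
**Algorithm 1:** Local search with carving moves

1. **Input:** the data, $\rho$, $\varepsilon$, and a list $\mathcal L$. Start from singletons.
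2. While some point $i$ of a cluster $C$ has $\sum_{j\in C}B_{ij}<0$, isolate it. Then compute the prices $p_i$.
3. For each $\mathbf c\in\mathcal L$ and each $b=(1+\varepsilon)^j/(2n)\le1$, $j\geq0$, solve the linear program
$$\max\Big\{\sum_iz_i\big(b\,w_i(\rho-\|\mathbf s_i-\mathbf c\|^2)-p_i\big)\ :\ z\in[0,1]^n,\ w(z)\ge b\Big\}.$$
4. If every value is below $\varepsilon\rho/n^2$, return the current partition.
5. Otherwise take a solution $z$ of largest value. Round its coordinates to 0 or 1 one at a time, without decreasing $q(z)-p(z)$. Carve out the resulting set and go to line 2.
---

Algorithm 2 uses the parameters
$$\kappa=\frac{\varepsilon^2}{9L},\qquad J=\Big\lceil\frac{64}{\kappa}\Big\rceil,\qquad S=\lceil\log_2 2n\rceil+1,\qquad R=\frac{576LS}{\kappa\varepsilon},\qquad \Gamma=32\ln\frac2\kappa+4,$$
$$\pi_0=\frac1n\Big(\frac{\kappa}{128RJ}\Big)^{J}8^{-4L\Gamma/\varepsilon},\qquad W=\Big\lceil\frac{\ln\big(Sn^2(n+1)\big)}{\pi_0}\Big\rceil.$$

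---
**Algorithm 2:** Center search

For each scale $b\in\{1,\frac12,\dots,2^{1-S}\}$, set $P=[n]$ and run phases until one ends without a deletion. A phase consists of $W$ independent walks. A walk starts at $\mathbf c=\mathbf s_i$, with $i$ uniform in $[n]$, and repeats the following at most $J$ times.

1. For $i\in P$, let $k_i$ be the least integer $k\ge1$ with $\|\mathbf s_i-\mathbf c\|^2\le\rho(1+k/L)$.
2. If for some $k\le7L$ the set $\{i\in P:k_i\le k\}$ has weight above $4^kRb$, delete it from $P$ and start a new phase.
3. Select one $i\in P$ with $k_i\le7L$, each with probability $8^{-k_i}w_i/(Rb)$. With the remaining probability, end the walk.
4. Draw $\theta$ uniformly from $\{2^{-1},\dots,2^{-J}\}$ and replace $\mathbf c$ by $\mathbf c+\theta(\mathbf s_i-\mathbf c)$.

Output the list $\mathcal L$ of all centers visited.

---

Line 3 is well defined: when line 2 deletes nothing, the probabilities sum to at most $\sum_{k\ge1}8^{-k}4^k=1$.

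### 4.2 SUMMARY OF RESULTS

| Resolution | Factor achieved | Time | Hard factor |
|---|---|---|---|
| Fixed $\rho<1$, arbitrary data | $n$ | polynomial | $n^{1-\varepsilon}$ |
| Almost every $\rho$, arbitrary data | $3+\varepsilon$ | $n^{O(\log\log n)}$ | $2-\varepsilon$ |
| $O(\log n/\log\log n)$-tame $\rho$ | $3+\varepsilon$ | polynomial | – |
| Stable $\rho$, fixed $\Delta$ | $3+\varepsilon$ | polynomial | – |

Table 1: Approximability of geometric modularity in arbitrary dimension.

These results concern the value of the objective and make no claim about recovering labels. The constants in Algorithm 2 are far too large for direct use.

## CONCLUSION AND FUTURE WORK

Every resolution below 1 is nearly inapproximable on some datasets, but every dataset can be approximated within a constant at almost every resolution. We leave two questions open. One is the exact constant between 2 and 3. The other is whether the time $n^{O(\log\log n)}$ can be made polynomial.

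## REFERENCES

[GM] Anonymous. Clustering data with geometric modularity. Manuscript.

S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. *Theory of Computing*, 2009.

A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

T. Dinh, X. Li, M. Thai. Network clustering via maximizing modularity: approximation algorithms and theoretical limits. *ICDM*, 2015.

U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

E. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control*, 1966.

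A. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimisation. *J. ACM*, 2013. arXiv:1001.0017.

M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou. On approximability of $\ell_2^2$ min-sum clustering. arXiv:2412.03332, 2024.

S. Khot, A. Naor. Approximate kernel clustering. *Mathematika*, 2009.

Z. Liu, M. Barahona. Geometric multiscale community detection: Markov stability and vector partitioning. *J. Complex Networks*, 2018.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

M. Newman. Modularity and community structure in networks. *PNAS*, 2006.

D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

N. Veldt, A. Wirth, D. Gleich. Correlation clustering with low-rank matrices. *WWW*, 2017.

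## A PROOFS OF SECTION 3: ALGORITHMS

*Proof of Lemma 3.3.* The function $\phi(u)=\ln\mathrm{OPT}(e^u)-u$ is continuous and nondecreasing. By (3), it takes values in $[-\ln n,0]$. Consider the open set
$$U=\{u:\ \phi(v)-\phi(u)>(L-1)(v-u)\text{ for some }v>u\}.$$
We bound its measure by the usual covering argument for the Hardy–Littlewood maximal inequality. By continuity, each $u\in U$ lies in an open interval on which $\phi$ increases by more than $L-1$ times the length. A compact subset of $U$ is covered by finitely many such intervals, and a minimal subcover covers no point more than twice. Its total length is at most $2\ln n/(L-1)$, which therefore bounds the measure of $U$.

Take $E=\exp(U)$. If $\rho\notin E$, then $\mathrm{OPT}(\rho')\le(\rho'/\rho)^L\mathrm{OPT}(\rho)$ for all $\rho'\ge\rho$. For $\rho''\in[\rho,(1+1/L)\rho]$, the right side is at most $(1+1/L)^L(\rho'/\rho'')^L\mathrm{OPT}(\rho'')$. Hence $\rho''$ is $L$-tame. $\square$

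*Proof of Lemma 3.4.* Both terms of $p_i$ are nonnegative. Over $C$ they sum to $2q(C)$ and $q(C)$ respectively. For $A\subseteq C$, equations (1) and (4) give
$$q(A)\ge q(A;\mu_C)\ge-w(A)^2(\rho-V(C))\ge-w(A)w(C)(\rho-V(C)).$$
Therefore
$$q(C\setminus A)=q(C)-2\sum_{i\in A}\sum_{j\in C}B_{ij}+q(A)\ge q(C)-p(A).$$

It follows that, when all clusters are cohesive, carving out a set $T$ increases $Q$ by at least $q(T)-p(T)$. Suppose no carving move improves $\mathcal S$. Isolating a point is such a move, so the clusters of $\mathcal S$ are cohesive. Thus $q(T)\le p(T)$ for all $T$. Summing over the clusters $T$ of an optimal partition gives $\mathrm{OPT}(\rho)\le3Q(\mathcal S)$. $\square$

*Proof of Lemma 3.5.* Let $z$ be chosen in line 5, and put $a=\sum_iz_iw_i(\rho-\|\mathbf s_i-\mathbf c\|^2)$. Then $ba-p(z)\ge\varepsilon\rho/n^2$, so $a>0$. By (1), $q(z)\ge w(z)a\ge ba$.

Since $B_{ii}>0$, the function $q(z)-p(z)$ is convex in each coordinate, and the rounding in line 5 is possible. By Lemma 3.4, the move increases $Q$ by at least $\varepsilon\rho/n^2$. By (3), there are at most $n^2/\varepsilon$ such moves. Each execution of line 2 isolates at most $n$ points and does not decrease $Q$. This proves the time bound.

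Let $\mathcal S$ be the output, and take a family attaining $\mathrm{OPT}_{\mathcal L}$. Each of its sets has $q(C;\mathbf c_C)\ge0$. Use $z=\mathbf 1_C$ in the program with center $\mathbf c_C$ and $b\le w(C)<(1+\varepsilon)b$. The stopping rule gives
$$\frac{q(C;\mathbf c_C)}{1+\varepsilon}\le p(C)+\frac{\varepsilon\rho}{n^2}.$$
Sum over the family, which has at most $n$ nonempty sets. Since $Q(\mathcal S)\ge\rho/n$, we obtain
$$\frac{\mathrm{OPT}_{\mathcal L}}{1+\varepsilon}\le3Q(\mathcal S)+\frac{\varepsilon\rho}{n}\le(3+\varepsilon)Q(\mathcal S).\qquad\square$$

*Proof of Lemma 3.6.* Each scale has at most $n+1$ phases, and $1/\pi_0=n\,(L\log n/\varepsilon)^{O(L/\varepsilon^2)}$. This gives the running time.

Assume that $\rho$ is $L$-tame, and write $\Phi=\mathrm{OPT}(\rho)/\rho$. Fix an optimal partition $\mathcal O$. For $C\in\mathcal O$, let $\gamma_C=1-V(C)/\rho\in[0,1]$, so that $\Phi=\sum_Cw(C)^2\gamma_C$. The *scale* of $C$ is the $b$ with $b\le w(C)<2b$.

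**Step 1: a packing inequality.** Let $k\ge0$, and let $A_1,A_2,\dots$ be disjoint sets with $V(A_j)\le\rho(1+k/L)$. Complete them to a partition using singletons. At resolution $\rho(1+(k+1)/L)$, this partition has value at least $(\rho/L)\sum_jw(A_j)^2$, by (2). Tameness therefore gives
$$\sum_jw(A_j)^2\le3Le^{k+1}\Phi.\tag{5}$$

**Step 2: clusters that can be ignored.** Call $C\in\mathcal O$ *thin* if $\gamma_C<\varepsilon/(9L)$. By (5) with $k=0$, thin clusters contribute at most $\varepsilon\Phi$ to $\Phi$.

Fix a scale $b$. The sets deleted at this scale are disjoint. A set deleted with index $k$ has variance at most $\rho(1+k/L)$ and weight above $4^kRb$. Applying (5) for each $k$, the total deleted weight is at most
$$\sum_{k\ge1}\frac{3Le^{k+1}\Phi}{4^kRb}\le\frac{18L\Phi}{Rb}.$$
Call a cluster of scale $b$ *damaged* once more than a $\kappa/16$ fraction of its weight has been deleted at that scale. The damaged clusters of scale $b$ satisfy
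$$\sum_C w(C)^2\le2b\cdot\frac{16}{\kappa}\cdot\frac{18L\Phi}{Rb}=\frac{\varepsilon\Phi}{S}.$$
Over all scales, damaged clusters thus contribute at most $\varepsilon\Phi$. This holds for every outcome of the random choices.

**Step 3: good steps.** Consider a phase at scale $b$. Let $C\in\mathcal O$ have scale $b$ and be neither thin nor damaged at the start of the phase. Write $\gamma=\gamma_C$, so that $\varepsilon\gamma\ge\kappa$, and use the coordinates
$$\mathbf t_i=\frac{\mathbf s_i-\mu_C}{\sqrt\rho},\qquad \mathbf v=\frac{\mathbf c-\mu_C}{\sqrt\rho}.$$
By (4), $\|\mathbf t_i\|^2\le1+\gamma\le2$ for $i\in C$. Call $\mathbf c$ *accurate* if $\|\mathbf v\|^2\le\varepsilon\gamma$.

Suppose that $\varepsilon\gamma<\|\mathbf v\|^2\le2$. For $i\in C$ put $g_i=\langle\mathbf v-\mathbf t_i,\mathbf v\rangle$. We have $\|\mathbf t_i-\mathbf v\|^2\le8$, so $g_i\le4$, and $k_i\le7L$ for $i\in C\cap P$. The weighted mean of $g_i$ over $C$ is $\|\mathbf v\|^2$. Hence the points with $g_i\ge\|\mathbf v\|^2/2$ carry at least a $\|\mathbf v\|^2/8\ge\kappa/8$ fraction of $w(C)$. Call such a point *useful* if it is still in $P$. Since $C$ is not damaged, the useful points have total weight at least $\kappa b/16$.

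For a useful point, $\gamma<\|\mathbf v\|^2/\varepsilon\le2g_i/\varepsilon$. Therefore
$$\|\mathbf t_i-\mathbf v\|^2=\|\mathbf t_i\|^2+2g_i-\|\mathbf v\|^2\le1+\frac{4g_i}{\varepsilon},\qquad\text{and so}\qquad k_i\le1+\frac{4Lg_i}{\varepsilon}.\tag{6}$$

A step is *good* if it selects a useful $i$ and the power of two $\theta\in(g_i/16,g_i/8]$. This $\theta$ is among those allowed in line 4, because $\kappa/2\le g_i\le4$. After a good step, the new vector $\mathbf v'$ satisfies
$$\|\mathbf v'\|^2\le\|\mathbf v\|^2-2\theta g_i+8\theta^2\le\|\mathbf v\|^2-\frac{g_i^2}{16}.\tag{7}$$
By (6) and (7), a useful point that is penalized heavily in line 3 also makes a lot of progress.

Consider a walk that starts in $C$, where $\|\mathbf v\|^2\le2$, and takes good steps until it is accurate. Combining (7) with $g_i\ge\|\mathbf v\|^2/2$ in two ways gives
$$\frac1{\|\mathbf v'\|^2}\ge\frac1{\|\mathbf v\|^2}+\frac1{64}\qquad\text{and}\qquad\|\mathbf v'\|^2\le e^{-g_i/32}\|\mathbf v\|^2.$$
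By the first inequality, the walk needs at most $J$ steps. By the second, the $g_i$ of all steps but the last sum to at most $32\ln(2/\kappa)$. The last is at most 4, so the total is at most $\Gamma$. By (6), along the walk or any prefix of it,
$$\sum k_i\le J+4L\Gamma/\varepsilon.\tag{8}$$

**Step 4: the success probability of a walk.** Say that a walk *succeeds* if it visits an accurate center or causes a deletion. Fix a starting point in $C$, and form the tree of sequences of good steps, stopping at success. Its depth is at most $J$.

A good step using $i$ has probability $8^{-k_i}\cdot w_i/(RbJ)$. At each internal node, the factors $w_i/(RbJ)$ sum to at least $\kappa/(16RJ)$, a number less than 1. By induction on the depth, their products along root-to-leaf paths sum to at least $(\kappa/(16RJ))^J$. By (8), the product of the factors $8^{-k_i}$ on every path is at least $8^{-J-4L\Gamma/\varepsilon}$. A walk starts in $C$ with probability at least $1/n$. It therefore succeeds with probability at least $\pi_0$.

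**Step 5: conclusion.** Condition on the history before a phase. The probability that the phase ends with no deletion and no accurate center for $C$ is at most $(1-\pi_0)^W$. There are at most $S(n+1)$ phases and $n$ clusters. So, with probability at least $1-1/n$, this never happens.

The last phase at each scale has no deletion. Thus every cluster that is neither thin nor damaged at the end has an accurate center $\mathbf c\in\mathcal L$. By (2), that center satisfies $q(C;\mathbf c)\ge(1-\varepsilon)q(C)$. Together with Step 2, this gives $\mathrm{OPT}_{\mathcal L}\ge(1-3\varepsilon)\mathrm{OPT}(\rho)$. $\square$

*Proof of Theorem 3.2.* Apply Lemmas 3.6 and 3.5 with $\varepsilon/20$ in place of $\varepsilon$. For the second statement, use Lemma 3.3 with $L=1+\lceil2\ln n/\eta\rceil$. The running time is then $(\log n)^{O(\log n)}=n^{O(\log\log n)}$. $\square$

*Proof of Theorem 3.7.* Let $\mathcal O$ be the partition in the statement. By (2), the hypothesis reads $\rho\sum_Cw(C)^2\ge(1+\Delta)\sum_Cw(C)^2V(C)$. Hence
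$$\sum_{C\in\mathcal O}w(C)^2V(C)\le\mathrm{OPT}(\rho)/\Delta.$$
Let $\mathcal L$ consist of all averages of $j=\lceil1/(\varepsilon\Delta)\rceil$ of the $\mathbf s_i$, with repetition. The average of $j$ independent weighted samples from $C$ has expected squared distance $V(C)/j$ from $\mu_C$. So some center in $\mathcal L$ is at least this close. By (2), $\mathrm{OPT}_{\mathcal L}\ge(1-\varepsilon)\mathrm{OPT}(\rho)$. Apply Lemma 3.5 and rescale $\varepsilon$. $\square$

## B PROOFS OF SECTION 3: LOWER BOUNDS

Both reductions use one embedding. For vectors $\mathbf y_1,\dots,\mathbf y_N$ and $\xi\ge0$, write $\mathbf y(C)=\sum_{i\in C}\mathbf y_i$ and
$$F_\xi=\max\sum_C\big(\|\mathbf y(C)\|^2-(1+\xi)|C|^2\big),$$
where the maximum is over families of disjoint subsets of $[N]$.

**Lemma B.1.** *Let $\rho\in(0,1)$, $H\ge1$ and $\beta=\rho(1-\rho)/H$. Suppose that $\|\mathbf y_i\|^2\le H$ for all $i$. There is an explicit dataset of $n=2N$ points such that, for all $\xi\in[0,1]$,*
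$$2\beta F_\xi\le n^2\,\mathrm{OPT}(\rho-\beta\xi)\le2\beta F_\xi+n.$$

*Proof.* Put $\lambda=1-\rho$ and $r_i^2=\rho+\beta-\beta\|\mathbf y_i\|^2\in[0,1]$. With $\mathbf e_i$ the standard basis vectors, let
$$\mathbf x_i=\big(\sqrt{\lambda-\beta},\ \sqrt\beta\,\mathbf y_i,\ r_i\mathbf e_i\big).$$
The dataset consists of the unit vectors $\pm\mathbf x_i$. It has mean zero, so at resolution $\rho-\beta\xi$ a pair $\mathbf x,\mathbf x'$ contributes $\langle\mathbf x,\mathbf x'\rangle-\lambda-\beta\xi$ to $n^2Q$.

For points of opposite signs this is at most $-2\lambda+\beta+\beta H\le0$. So some optimal partition separates the two signs. For points of the same sign it equals $\beta(\langle\mathbf y_i,\mathbf y_j\rangle-1-\xi)$, plus $r_i^2$ if $i=j$. The upper bound follows. For the lower bound, use a family attaining $F_\xi$ on each sign and complete it with singletons. $\square$

Rounding the coordinates to $O(\log(nm))$ bits changes the value of any partition, at any resolution at most 1, by at most $n^{-3}$. By (3), this does not affect the gaps below.

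*Proof of Theorem 3.8.* We use the following result of Harrow & Montanaro (2013). It is obtained by applying Lemmas 6 and 7 of their arXiv version to the protocol of Aaronson et al. (2009).

> Fix $\delta>0$. From a 3-CNF formula with $\ell$ clauses one can compute, in time $2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$ and to accuracy $1/\mathrm{poly}(d_0)$, an operator $0\preceq M\preceq I$ on $\mathbb C^{d_0}\otimes\mathbb C^{d_0}$, where $d_0=2^{\sqrt\ell\,\mathrm{polylog}\,\ell}$. The maximum of $\langle\psi,M\psi\rangle$ over unit product vectors $\psi$ is 1 if the formula is satisfiable, and at most $\delta^2$ otherwise.

Let $K=\lceil11/\varepsilon\rceil$, $\delta=1/(100K)$ and $d=2d_0$. We may assume that $d$ is large. Identify $\mathbb R^d$ with $\mathbb C^{d_0}$. The natural real-linear map $\mathbb R^d\otimes\mathbb R^d\to\mathbb C^{d_0}\otimes\mathbb C^{d_0}$ has norm $\sqrt2$. Composing it with $M/\sqrt2$ gives a real map $T$ into $\mathbb R^{d^2/2}$ with $\|T\|\le1$. Since $M^2\preceq M$, the maximum of $\|T(\mathbf a\otimes\mathbf b)\|$ over unit $\mathbf a,\mathbf b$ is at least $1/2$ in the satisfiable case and at most $\delta$ otherwise. Both bounds leave room for the numerical error in $M$.

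Let $N=d^K$. Draw independent standard Gaussian vectors $\mathbf g_i,\mathbf h_i\in\mathbb R^d$ for $i\in[N]$, and put
$$\mathbf Y_i=T(\mathbf g_i\otimes\mathbf h_i),\qquad\mathbf y_i=\frac{2\mathbf Y_i}{\ln d}.$$
With probability $1-o(1)$, all $\|\mathbf g_i\|^2$ and $\|\mathbf h_i\|^2$ are at most $2d$. We can then apply Lemma B.1 with $H=4d^2$ and $\xi=0$.

For a unit vector $\mathbf u$, view $T^\top\mathbf u$ as a $d\times d$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. These satisfy $\sum_j\sigma_j^2\le1$. The variable $\langle\mathbf u,\mathbf Y_i\rangle$ is distributed as $\sum_j\sigma_j\zeta_j\zeta_j'$, where the $\zeta_j,\zeta'_j$ are independent standard Gaussians.

**Satisfiable case.** Some $\mathbf u$ has $\sigma_1\ge1/2$. The sum of the terms with $j>1$ is symmetric, so
$$\Pr\big[\langle\mathbf u,\mathbf Y_i\rangle\ge\ln d\big]\ge\tfrac12\Pr\big[\zeta_1\ge\sqrt{2\ln d}\big]^2\ge2d^{-3}.$$
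With probability $1-o(1)$, the set $C$ of indices where this event occurs has size at least $N/d^3$. It satisfies $\|\mathbf y(C)\|\ge2|C|$, so $F_0\ge3N^2/d^6$. Lemma B.1 gives
$$\mathrm{OPT}(\rho)\ge\frac{\rho(1-\rho)}{3d^8}.$$

**Unsatisfiable case.** Every $\mathbf u$ has $\sigma_1\le\delta$. For $\theta=1/(2\delta)$,
$$\mathbb E\,e^{\theta\langle\mathbf u,\mathbf Y_i\rangle}=\prod_j(1-\theta^2\sigma_j^2)^{-1/2}\le e^{\theta^2}.$$
For a fixed set $C$ of size $k\geq1$, it follows that
$$\Pr\big[\theta\langle\mathbf u,\mathbf Y(C)\rangle>k\theta^2+2k\ln N+d^2\big]\le N^{-2k}e^{-d^2}.$$
Take a union bound over all $C$ and over a $\frac12$-net of the unit sphere, of size at most $5^{d^2/2}\le e^{d^2}$. With probability $1-o(1)$, every $C$ of size $k$ satisfies
$$\|\mathbf Y(C)\|\le\frac k\delta+8\delta Kk\ln d+4\delta d^2\le\frac{k\ln d}{10}+d^2.$$
Then $\|\mathbf y(C)\|\le k/5+d^2$, so $\|\mathbf y(C)\|^2-k^2\le2d^4$. Hence $F_0\le2Nd^4$, and Lemma B.1 gives
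$$\mathrm{OPT}(\rho)\le\frac{2d^2}{n}.$$

The ratio of the two bounds is $\rho(1-\rho)n/(6d^{10})$. Since $n^\varepsilon\ge d^{11}$, this exceeds $2n^{1-\varepsilon}$ for large $d$. The value of an $n^{1-\varepsilon}$-approximation therefore decides the formula. As $\log n=\sqrt\ell\,\mathrm{polylog}\,\ell$, time $n^{O((\log n)^{0.9})}$ is $2^{o(\ell)}$. $\square$

*Proof of Theorem 3.9.* We use the form of the covering reduction of Feige (1998) given by Feige et al. (2004) for uniform regular hypergraphs.

> For all $c,\delta>0$ there is a constant $r$ such that the following is NP-hard. We are given sets $A_f$, each of size $a$, in a universe of size $ta$, with each element in at most $r$ sets. We must distinguish two cases. **Yes:** some $t$ of the sets partition the universe. **No:** for every $j\le ct$, any $j$ sets cover at most a $1-(1-1/t)^j+\delta$ fraction of it.

Let $\delta$ be small and $c=\ln(1/\delta)$. We may assume $t\ge1/\delta$, since otherwise exhaustive search decides the instance. Put $H=4r$ and $\beta=\rho(1-\rho)/H$. By replicating elements, we may also assume $a\ge r/(\beta\delta)$. Let $M$ be a large even constant.

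For each set $A_f$, create $Ma/2$ *anchors*, each equal to $(1-1/M)\mathbf e_f$. For each element $i$, create the vector $2\sum_{f:\,i\in A_f}\mathbf e_f$. There are at most $rt$ sets, so there are $N\le rMta$ vectors, each of squared length at most $H$. Apply Lemma B.1 with $\xi\in[0,\delta/M]$, and set $\rho_-=\rho-\beta\delta/M$. The additive term in the lemma is $n\le2\beta\delta Mta^2$.

**Yes case.** Group each set of the partition with its $x=Ma/2$ anchors. Such a group $C$ has $\|\mathbf y(C)\|\ge x+3a/2$ and $|C|=x+a\le Ma$. It contributes at least $xa-\xi M^2a^2$. Hence
$$F_\xi\ge\big(\tfrac12-\delta\big)Mta^2.$$

**No case.** Let $C$ contain $x$ anchors and $v$ elements. Let $u\le v$ be the largest number of these elements that lie in a single set. Then
$$\|\mathbf y(C)\|^2\le(1-1/M)^2x^2+4xu+4ruv,\qquad|C|^2\ge x^2+2xu+v^2.$$
Subtract, and maximize over $x$ and $v$. For large $M$ this gives
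$$\|\mathbf y(C)\|^2-|C|^2\le\Big(\frac{M^2}{2M-1}+4r^2\Big)u^2\le\big(\tfrac12+\delta\big)Mu^2.$$

For a family of disjoint sets $C$, list the values $u/a$ as $1\ge\alpha_1\ge\alpha_2\ge\cdots$, padded with zeros. Put $\nu_j=(1-1/t)^{j-1}$. For every $j$,
$$\sum_{i\le j}\alpha_i\le\sum_{i\le j}\nu_i+\delta t.$$
For $j\le ct$ this follows from the No condition. For larger $j$, the left side is at most $t$ and the right side is at least $t$. Summation by parts now gives $\sum_j\alpha_j(\alpha_j-\nu_j)\le\delta t$. Using $2\alpha_j\nu_j\le\alpha_j^2+\nu_j^2$, we obtain
$$\sum_j\alpha_j^2\le\sum_j\nu_j^2+2\delta t=\frac{t^2}{2t-1}+2\delta t\le\big(\tfrac12+3\delta\big)t.$$
Therefore $F_\xi\le F_0\le(\frac12+\delta)(\frac12+3\delta)Mta^2$.

Throughout $[\rho_-,\rho]$, the quantity $n^2\,\mathrm{OPT}/(2\beta Mta^2)$ is thus at least $\frac12-\delta$ in the Yes case and at most $\frac14+O(\delta)$ in the No case. For small enough $\delta$, a $(2-\varepsilon)$-approximation at any resolution in this interval distinguishes the two. $\square$
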